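\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Sharp Threshold and an Asymptotically Exact Parameter Choice for
Large-Scale Linear Discrete Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the Tikhonov parameter can be chosen from computed residual and
solution norms alone, when the spectrum decays polynomially and the noise is
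random. The self-consistent iteration of Ling and Zhang turns out to have a
sharp threshold in its free constant. It attains their a priori output bound
exactly when the constant exceeds an explicit critical value, and it never
recovers the solution in norm. We then construct a rule from the same two norms
whose reconstruction error is asymptotically equal to that of the best parameter
in hindsight. The rule uses no noise level, noise covariance, decay exponent,
singular value or trace, and no source condition is imposed. It requires the
propagated noise to be locally close to a power of the parameter. We show that
if this holds only up to a constant factor, then no rule is asymptotically exact.
\end{abstract}

\section{Introduction}

Discretized inverse problems in imaging and the physical sciences commonly take
the form
\begin{equation}\label{eq:data}
b=Ax^*+e,
\end{equation}
where $A\in\mathbb R^{n\times n}$ is large and ill-conditioned, $x^*$ is unknown,
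and $e$ is random noise. Given a symmetric positive-definite matrix $W$, with
$\|x\|_W^2=x^\top Wx$, Tikhonov regularization approximates $x^*$ by
\begin{equation}\label{eq:tik}
x_\lambda=\arg\min_{x\in\mathbb R^n}\big\{\|Ax-b\|^2+\lambda\|x\|_W^2\big\}.
\end{equation}
The ideal parameter minimizes $\|x_\lambda-x^*\|_W$ for the data at hand. In a
large problem it has to be sought without a singular value decomposition, and
often without reliable information about the noise.

Ling and Zhang \cite{LZ} analyze \eqref{eq:tik} under the following hypothesis.

\begin{assu}\label{as:1}
The eigenvalues $\rho_1\ge\dots\ge\rho_n$ of $A^\top A\psi=\rho W\psi$ satisfy
$\rho_k\le c_0k^{-\alpha}$, where $c_0>0$ and $\alpha>1$ do not depend on $n$.
\end{assu}

Put $\gamma=1+1/\alpha$ and $R=\|x^*\|_W$, and let $\sigma$ be the noise strength.
For $\lambda$ of the order of $\lambda_*=(\sigma/R)^{2/\gamma}$, they bound the
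output error $\|A(x_\lambda-x^*)\|$ by a multiple of $\lambda_*^{1/2}R$, and the
reconstruction error by a multiple of $R$. As $\sigma$ and $R$ are unknown, they
propose the self-consistent iteration
\begin{equation}\label{eq:iter}
\lambda_0^\gamma=\frac1n,\qquad \lambda_{j+1}=F(\lambda_j),\qquad
F(\lambda)^\gamma=C^2\,\frac{\|Ax_\lambda-b\|^2}{n\,\|x_\lambda\|_W^2},
\end{equation}
in which the user chooses $C>0$. Iterations of this kind go back to
\cite{CTZ,CZZ}, and monotone convergence of a variant is proved in \cite{JQZ}.
The evidence in \cite{LZ} for the quality of the limit is numerical.

Other rules that avoid the noise level have a long history. None converges for
worst-case noise \cite{Bak}, and the L-curve criterion fails even for white noise
\cite{Vog}. Quasi-optimality and related rules are order optimal under conditions
on both the noise and the solution \cite{KN,KR}, or on average over a prior
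\cite{BR}; see also \cite{Jahn} for spectral cut-off. Generalized
cross-validation \cite{GHW} uses a trace and, under white noise, is
asymptotically exact for the output error \cite{Li}. For the reconstruction
error, such predictive criteria give optimal orders \cite{Luk,LW}. Oracle
inequalities with leading constant one are available when the singular system is
known and the noise is white \cite{CGPT}. They rest on unbiased estimation of the
reconstruction risk. For \eqref{eq:tik}, however, that estimate fluctuates by
about $\sigma^2\sqrt n/\lambda$, which swamps the variance term
$\sigma^2\lambda^{-\gamma}$ when $\lambda^{-1/\alpha}\ll\sqrt n$; compare
\cite{Lucka}. To our knowledge, no rule based only on the computed Tikhonov
solutions has been shown to match the best reconstruction error.

In this paper we determine what \eqref{eq:iter} converges to, and we construct
such a rule. We use one noise model throughout.

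\smallskip
({\bf M}) $e=S\zeta$ for an unknown deterministic matrix $S$. The $\zeta_i$ are
independent, with $\E\zeta_i=0$, $\E\zeta_i^2=1$ and $\E|\zeta_i|^{2p}\le K$ for
some $p\in(1,2]$.
\smallskip

\noindent Thus the errors may be correlated and have unequal variances. We set
$\sigma^2=\E\|e\|^2/n$ and $\theta=1-1/p$, and call $z_\lambda=x_\lambda-\E x_\lambda$
the propagated noise. Limits are taken along a sequence of problems with
$n\to\infty$. A sequence of parameters is called \emph{intermediate} if
$\lambda\to0$ and $n^\alpha\lambda\to\infty$. Exact limits require an asymptotic
form of Assumption \ref{as:1}.

\begin{assu}\label{as:2}
There is $C_*\in(0,\infty)$ such that
$\lambda^\gamma\,\E\|z_\lambda\|_W^2/\sigma^2\to C_*^2$ along every intermediate
sequence.
\end{assu}

For white noise and $\rho_k\sim c_1k^{-\alpha}$, this holds with
$C_*^2=c_1^{1/\alpha}\pi/(\alpha^2\sin(\pi/\alpha))$; see Lemma \ref{lem:weyl}.
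The letter $c$ denotes a positive constant that may vary between occurrences,
while $C$ is always the constant in \eqref{eq:iter}.

Our contributions are the following. First, the limit $\lambda_\infty$ of
\eqref{eq:iter} attains the a priori output bound if and only if $C>C_*$, and
even then
\[
\frac{\|x_{\lambda_\infty}-x^*\|_W^2}{\|x^*\|_W^2}\longrightarrow
\frac{C_*^2}{C^2-C_*^2}>0\qquad\text{in probability}.
\]
Second, and this is the main result, we give a rule $\widehat\lambda$ that reads
only the two norms in \eqref{eq:iter}, at $O(\log^2n)$ parameter values, and
satisfies
\[
\frac{\|x_{\widehat\lambda}-x^*\|_W}{\inf_{\lambda>0}\|x_\lambda-x^*\|_W}
\longrightarrow1\qquad\text{in probability}
\]
for all $x^*$ with $R^2\asymp n\sigma^2$. This follows from a nonasymptotic
inequality that holds for every $x^*$ and covers all three error norms of
\cite{LZ}. Third, we prove that no rule achieves this under Assumption \ref{as:1}
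and independent noise alone.

Section \ref{sec:iter} treats the iteration \eqref{eq:iter}. Section
\ref{sec:rule} introduces the new rule and proves its optimality. Section
\ref{sec:lower} contains the impossibility result, and Section \ref{sec:ex}
verifies the hypotheses for two model problems.

\section{Stochastic convergence of the self-consistent iteration}\label{sec:iter}

Let $\psi_k$ be $W$-orthonormal eigenvectors for the $\rho_k$. For $\rho_k>0$,
the vectors $\phi_k=\rho_k^{-1/2}A\psi_k$ are orthonormal, and we put
$\xi_k=(e,\phi_k)$. A function $g$ of $\rho$ acts on $u=\sum u_k\psi_k$ by
$gu=\sum g(\rho_k)u_k\psi_k$. With
\[
f_\lambda=\frac{\rho}{\rho+\lambda},\qquad r_\lambda=1-f_\lambda,\qquad
z=\sum_{\rho_k>0}\rho_k^{-1/2}\xi_k\psi_k,
\]
we have
\begin{equation}\label{eq:spec}
x_\lambda=f_\lambda(x^*+z),\qquad z_\lambda=f_\lambda z,\qquad
x_\lambda-x^*=z_\lambda-r_\lambda x^* .
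\end{equation}
Values at $\lambda=0$ and $\lambda=\infty$ are defined by continuity. The norms
of $x_\lambda$, $z_\lambda$ and $Az_\lambda$ decrease with $\lambda$, and the
residual increases. Hence, if $A^\top b\ne0$, the map $F$ is continuous and
nondecreasing. The iterates are then monotone, and their limit $\lambda_\infty$
is a fixed point unless it is $0$ or $\infty$.

\begin{lemma}\label{lem:quad}
If $Q,Q_0$ are symmetric and $-Q_0\preceq Q\preceq Q_0$, then
\[
\E|\zeta^\top Q\zeta-\tr Q|\le c\,\|Q_0\|^\theta(\tr Q_0)^{1-\theta},
\qquad c=c(p,K).
\]
\end{lemma}

\begin{proof}
The von Bahr--Esseen inequality \cite{vBE} states that
$\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ for independent centered $Y_i$. Since
$\sum|Q_{ii}|^p\le\|Q_0\|^{p-1}\tr Q_0$, it bounds the diagonal part. Next,
$Q=Q_0^{1/2}JQ_0^{1/2}$ with $\|J\|\le1$, so the off-diagonal part has variance
at most $2\|Q\|_F^2\le2\|Q_0\|\tr Q_0$. This suffices because $\theta\le1/2$ and
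$\|Q_0\|\le\tr Q_0$.
\end{proof}

For the rest of this section we impose Assumption \ref{as:1} together with the
following conditions.

\begin{assu}\label{as:3}
We have $\|S\|\le K\sigma$ and $cn\le R^2/\sigma^2=o(n^{\alpha+1})$. Moreover,
$\|r_\lambda x^*\|_W=o(R)$ along every sequence $\lambda\to0$.
\end{assu}

The last condition says that \eqref{eq:tik} is consistent for exact data. Both
$\lambda_0$ and $\lambda_*$ are intermediate, and $\lambda_*=O(\lambda_0)$.
Assumption \ref{as:1} gives
\begin{equation}\label{eq:N}
\sum_kf_\lambda(\rho_k)\le\int_0^\infty\frac{dt}{1+\lambda t^\alpha/c_0}
=\alpha C_0^2\lambda^{-1/\alpha},\qquad
C_0^2:=\frac{\pi c_0^{1/\alpha}}{\alpha^2\sin(\pi/\alpha)},
\end{equation}
and therefore
\begin{equation}\label{eq:basic}
\E\|Az_\lambda\|^2+\lambda\,\E\|z_\lambda\|_W^2\le c\sigma^2\lambda^{-1/\alpha}.
\end{equation}
We shall also use $\|Ar_\lambda x^*\|\le\lambda^{1/2}R$ and
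$\lambda_*R^2=\sigma^2\lambda_*^{-1/\alpha}$.

\begin{lemma}\label{lem:curve}
Let $a_n\le a_n'$ be intermediate. Uniformly for $\lambda\in[a_n,a_n']$,
\begin{equation}\label{eq:res}
n^{-1/2}\|Ax_\lambda-b\|=\sigma+o_\PP(\sigma+\lambda^{\gamma/2}R),\qquad
\|x_\lambda\|_W\ge(1-o_\PP(1))R .
\end{equation}
If Assumption \ref{as:2} holds, then also, uniformly,
\begin{align}
\|z_\lambda\|_W^2&=(1+o_\PP(1))\,C_*^2\sigma^2\lambda^{-\gamma},\label{eq:z}\\
\Big(\frac{F(\lambda)}{\lambda}\Big)^\gamma
&=\frac{C^2}{(\lambda/\lambda_*)^\gamma+C_*^2}+o_\PP(1).\label{eq:F}
\end{align}
\end{lemma}

\begin{proof}
Write $b-Ax_\lambda=e-Az_\lambda+Ar_\lambda x^*$. Lemma \ref{lem:quad} gives
$\|e\|^2=(1+o_\PP(1))n\sigma^2$. Since $na_n^{1/\alpha}\to\infty$, we have
$\|Az_\lambda\|^2\le\|Az_{a_n}\|^2=o_\PP(n\sigma^2)$ and
$\lambda R^2=o(n\lambda^\gamma R^2)$. This proves the first part of
\eqref{eq:res}. For the second, put $s=\max(a_n',\lambda_0)^{1/2}$. Then $s\to0$
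and $s/\lambda_*\to\infty$, so by \eqref{eq:basic}
\[
\|x_\lambda\|_W\ge\|x_s\|_W\ge R-\|r_sx^*\|_W-\|z_s\|_W=(1-o_\PP(1))R .
\]

Now let Assumption \ref{as:2} hold. As it holds along every intermediate
sequence, it holds uniformly on $[a_n/2,a_n']$. The matrix of the quadratic form
$\zeta\mapsto\|z_\lambda\|_W^2$ has norm at most $K^2\sigma^2/(4\lambda)$. By
Lemma \ref{lem:quad},
\[
\E\big|\,\|z_\lambda\|_W^2/\E\|z_\lambda\|_W^2-1\big|\le c\lambda^{\theta/\alpha}.
\]
The sum of these bounds over a geometric grid of fixed ratio in $[a_n/2,a_n']$
tends to zero. Since $\|z_\lambda\|_W$ is monotone and the ratio may be
arbitrarily close to one, \eqref{eq:z} follows.

The identity $z_\lambda=r_sz_\lambda+f_\lambda z_s$ and the fact that
$s/a_n'\to\infty$ give
\[
|(f_\lambda x^*,z_\lambda)_W|\le\|r_sx^*\|_W\|z_\lambda\|_W+R\|z_s\|_W
=o_\PP(R\|z_\lambda\|_W).
\]
Hence $\|x_\lambda\|_W^2=(1+o_\PP(1))(R^2+C_*^2\sigma^2\lambda^{-\gamma})$.
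Together with \eqref{eq:res}, this is \eqref{eq:F}.
\end{proof}

Our first result needs only the one-sided eigenvalue bound.

\begin{theorem}\label{thm:safe}
Let $SS^\top=\sigma^2I$ and $C>C_0$. Then there are constants $0<s_1<s_3$ with
$\PP(s_1\le\lambda_\infty/\lambda_*\le s_3)\to1$, and
\begin{equation}\label{eq:opt}
\|A(x_{\lambda_\infty}-x^*)\|=O_\PP(\lambda_*^{1/2}R).
\end{equation}
\end{theorem}

\begin{proof}
Choose $s_2$ and then $s_1<s_2$ so small that $s_2\lambda_*\le\lambda_0$,
$s_2^{\gamma/2}<C$, and
\begin{equation}\label{eq:gap}
(C-s_2^{\gamma/2})^2\big(1-(s_1/s_2)^{1/\alpha}\big)>C_0^2 .
\end{equation}
Put $a=s_1\lambda_*$. By \eqref{eq:N} and Lemma \ref{lem:quad},
\begin{equation}\label{eq:int}
\int_a^\infty\|z_\lambda\|_W^2\,d\lambda=\sum_{\rho_k>0}f_a(\rho_k)\xi_k^2
\le(C_0^2+o_\PP(1))\,\alpha\sigma^2a^{-1/\alpha}.
\end{equation}
If $F(\lambda)<\lambda$ throughout $[a,s_2\lambda_*]$, then \eqref{eq:res} gives,
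on that interval,
\[
\|z_\lambda\|_W\ge\|x_\lambda\|_W-R\ge
(C-s_2^{\gamma/2}-o_\PP(1))\,\sigma\lambda^{-\gamma/2}.
\]
Squaring and integrating contradicts \eqref{eq:gap} and \eqref{eq:int}. So, with
probability tending to one, some $\lambda'\in[a,s_2\lambda_*]$ has
$F(\lambda')\ge\lambda'$. By monotonicity, all iterates stay at or above
$\lambda'$.

Let $s_3^{\gamma/2}=2C$. By \eqref{eq:res}, $F(\lambda)<\lambda$ on
$[s_3\lambda_*,\lambda_0^{1/2}]$ with probability tending to one. The iterates
then stay below $\lambda_0^{1/2}$ and cannot converge in this interval, so
$\lambda_\infty\le s_3\lambda_*$. On both events the output error is at most
$(s_3\lambda_*)^{1/2}R+\|Az_a\|$, and \eqref{eq:basic} gives \eqref{eq:opt}.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let Assumption \ref{as:2} hold. The following limits are in probability.
\begin{enumerate}
\item[(i)] If $C>C_*$, then \eqref{eq:opt} holds, and
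\[
\Big(\frac{\lambda_\infty}{\lambda_*}\Big)^\gamma\to C^2-C_*^2,\qquad
\frac{\|x_{\lambda_\infty}-x^*\|_W^2}{R^2}\to\frac{C_*^2}{C^2-C_*^2}.
\]
\item[(ii)] If $C\le C_*$, then
\[
\frac{\|A(x_{\lambda_\infty}-x^*)\|}{\lambda_*^{1/2}R}\to\infty,\qquad
\frac{\|x_{\lambda_\infty}-x^*\|_W}{R}\to\infty .
\]
\item[(iii)] If $C<C_*$, then $\lambda_\infty=O_\PP(n^{-\alpha})$ and
$\sigma\sqrt n=O_\PP(\|A(x_{\lambda_\infty}-x^*)\|)$. That is, the output error
is of the order of the entire noise.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an intermediate $a_n=o(\lambda_*)$ and $a_n'=\lambda_0^{1/2}$. The
inequalities for $F$ below come from \eqref{eq:F} and hold with probability
tending to one.

(i) Put $\lambda^\circ=(C^2-C_*^2)^{1/\gamma}\lambda_*$ and fix $\delta\in(0,1)$.
Then $F(\lambda)>\lambda$ on $[a_n,(1-\delta)\lambda^\circ]$ and
$F(\lambda)<\lambda$ on $[(1+\delta)\lambda^\circ,a_n']$. Thus $F$ maps
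$[a_n,a_n']$ into itself, and $|\lambda_\infty/\lambda^\circ-1|\le\delta$. The
limit of the error follows from \eqref{eq:spec}, \eqref{eq:z} and
$\|r_{a_n'}x^*\|_W=o(R)$. The bound \eqref{eq:opt} follows as in Theorem
\ref{thm:safe}.

(ii) For every fixed small $\delta>0$, $F(\lambda)<\lambda$ on
$[\delta\lambda_*,a_n']$. Hence $\lambda_\infty=o_\PP(\lambda_*)$, and we may
choose $a_n$ so that $\PP(\lambda_\infty\le a_n)\to1$. On this event
$\|x_{\lambda_\infty}-x^*\|_W\ge\|z_{a_n}\|_W-R$, and \eqref{eq:z} gives the
second limit. For the first, note that
\[
4\|z_{2\lambda}\|_W^2-\|z_\lambda\|_W^2
=\sum_{\rho_k>0}\frac{\rho_k^2(3\rho_k+4\lambda)\,\xi_k^2}
{(\rho_k+\lambda)^2(\rho_k+2\lambda)^2}
\le\frac3{2\lambda}\|Az_\lambda\|^2 .
\]
Since $\gamma<2$, this and \eqref{eq:z} yield
$\|Az_{a_n}\|^2\ge c\sigma^2a_n^{-1/\alpha}$ with probability tending to one.
Also $a_nR^2=o(\sigma^2a_n^{-1/\alpha})$. Therefore
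\begin{equation}\label{eq:outlow}
\|A(x_{\lambda_\infty}-x^*)\|\ge\|Az_{a_n}\|-a_n^{1/2}R
\ge c\sigma a_n^{-1/(2\alpha)},
\end{equation}
which proves the first limit.

(iii) Now $F(\lambda)<\lambda$ on all of $[a_n,a_n']$. So $\lambda_\infty\le a_n$
and \eqref{eq:outlow} hold with probability tending to one for
$a_n=M_nn^{-\alpha}$, however slowly $M_n\to\infty$. This is the assertion.
\end{proof}

\begin{rem}
For white noise and $\rho_k=c_0k^{-\alpha}$ we have $C_*=C_0$, so the constant in
Theorem \ref{thm:safe} is best possible. If \eqref{eq:iter} is run with an
exponent $\alpha'>\alpha$, the update decreases $\lambda$ whenever
$(F(\lambda)/\lambda)^\gamma<\lambda^{1/\alpha'-1/\alpha}$. By \eqref{eq:F},
conclusion (iii) then holds for every $C$. The threshold is analogous to the
minimal penalties of Birg\'e and Massart \cite{BM}, and (i) is analogous to the
undersmoothing of generalized maximum likelihood \cite{Wah}.
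\end{rem}

\section{Adaptive method to attain the smallest reconstruction error}\label{sec:rule}

In this section $A$, $W$, $S$ and $x^*$ are arbitrary. We measure the error by
\[
|u|^2=\langle u,u\rangle=\sum_k\omega_ku_k^2,\qquad\omega_k\ge0 .
\]
The weights $1$, $\rho_k^{1/2}$ and $\rho_k$ give the $W$-norm, the weak norm of
\cite{LZ} and the output norm. Put
\[
B(\lambda)=|r_\lambda x^*|^2,\qquad v(\lambda)=\E|z_\lambda|^2,\qquad\cR=B+v,
\]
and assume $v>0$. The effective rank of the propagated noise is
\[
m(\lambda)=v(\lambda)\Big/\sup_{|u|\le1}\E\langle u,z_\lambda\rangle^2\ \ge1 .
\]

The idea is to replace $x^*$ in $|x_\lambda|^2-2\langle x_\lambda,x^*\rangle$ by
the extrapolated solution $2x_\mu-x_{2\mu}$ with $\mu=\vep\lambda$. Pilot
estimates of this kind appear in double smoothing \cite{HHM} and in comparison to
overfitting \cite{LMR}. Our pilot moves with $\lambda$, which keeps the error
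small relative to $B(\lambda)$ for every $x^*$. The replacement introduces the
unknown covariance of $z_\lambda$ and the pilot. We recover it from the
quasi-optimality functional $|x_\mu-x_{2\mu}|^2$ by means of the next identity.

\begin{lemma}\label{lem:gram}
For $0<\mu<\lambda$,
\begin{equation}\label{eq:gram}
\E\langle z_\lambda,z_\mu\rangle=\frac1{\lambda-\mu}\int_\mu^\lambda v(s)\,ds,
\qquad
(x_\lambda,x_\mu)_W=\frac{V(\lambda)-V(\mu)}{\lambda-\mu},
\end{equation}
where $V(\lambda)=\|Ax_\lambda-b\|^2+\lambda\|x_\lambda\|_W^2$.
\end{lemma}

\begin{proof}
Direct integration gives $(\lambda-\mu)f_\lambda f_\mu=\int_\mu^\lambda f_s^2\,ds$.
Combine this with \eqref{eq:spec} and $V'(s)=\|x_s\|_W^2$.
\end{proof}

Fix $q_0\in(0,1]$ and $\vep\in(0,1/4]$. For $q\in[q_0,2]$, let $h_q(s_1,s_2)$ be
the mean value of $s^{-q}$ on $[s_1,s_2]$, and set
\[
d(q)=1+2^{-q}-2h_q(1,2),\qquad t(q)=2h_q(1,1/\vep)-h_q(2,1/\vep).
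\]
Strict convexity of $s^{-q}$ gives $d(q)>0$. For $D_1,D_2\ge0$, define
\begin{equation}\label{eq:P}
P(D_1,D_2)=D_1\,\frac{t(\widehat q)}{d(\widehat q)},
\end{equation}
where $\widehat q$ is the point of $[q_0,2]$ nearest to $\log_2(D_1/D_2)$, and
$\widehat q=2$ if $D_2=0$.

\begin{algorithm}[!ht]
\caption{Parameter choice from the Tikhonov solutions alone.}\label{algo}
\begin{algorithmic}[1]
\Require Data $b$, search interval $I=[\lambda_-,\lambda_+]$, numbers $\vep$ and $q_0$
\State $\Lambda\gets\{\lambda_-(1+\vep)^j:j=0,1,\dots\}\cap I$
\For{$\lambda\in\Lambda$}
\State $\mu\gets\vep\lambda$; solve \eqref{eq:tik} for $\lambda,\mu,2\mu,4\mu$
\State $D_1\gets|x_\mu-x_{2\mu}|^2$, \quad $D_2\gets|x_{2\mu}-x_{4\mu}|^2$
\State $U(\lambda)\gets|x_\lambda|^2-2\langle x_\lambda,2x_\mu-x_{2\mu}\rangle+2P(D_1,D_2)$
\EndFor
\State \Return a minimizer $\widehat\lambda$ of $U$ on $\Lambda$
\end{algorithmic}
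\end{algorithm}

For the $W$-norm, \eqref{eq:gram} shows that the algorithm needs only residual
and solution norms.

\begin{lemma}\label{lem:P}
Put $\eta=\vep^{q_0}\log^2(1/\vep)$. The function $P$ is Lipschitz on
$[0,\infty)^2$ with constant $c\eta$, where $c=c(q_0)$. Suppose moreover that,
for some $q\in[q_0,2]$,
\begin{equation}\label{eq:H}
\Big|\frac{s^q\,v(s\vep\lambda)}{v(\vep\lambda)}-1\Big|\le\vep^2
\qquad\text{for }1\le s\le1/\vep .
\end{equation}
With $\mu=\vep\lambda$, let
\[
d_1=\E|z_\mu-z_{2\mu}|^2,\quad d_2=\E|z_{2\mu}-z_{4\mu}|^2,\quad
\tau=\E\langle z_\lambda,2z_\mu-z_{2\mu}\rangle .
\]
Then $|P(d_1,d_2)-\tau|\le c\eta\,v(\lambda)$.
\end{lemma}

\begin{proof}
For $j=1,2$,
\[
h_q(j,1/\vep)\le2\vep\int_1^{1/\vep}s^{-q_0}\,ds\le2\vep^{q_0}\log(1/\vep).
\]
Differentiating in $q$ costs at most another factor $\log(1/\vep)$. As $d$ is
smooth and positive, $t/d$ and its derivative are bounded by $c\eta$. This bounds
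the gradient of $P$ in the cone $2^{q_0}D_2\le D_1\le4D_2$. On either side of the
cone, $P$ is a constant multiple of $D_1$. Since $P$ is continuous, the first
claim follows.

By \eqref{eq:gram} and \eqref{eq:H},
\begin{gather*}
|d_1-d(q)v(\mu)|\le4\vep^2v(\mu),\qquad
|d_2-2^{-q}d(q)v(\mu)|\le4\vep^2v(\mu),\\
|\tau-t(q)v(\mu)|\le c\eta\,\vep^2v(\mu).
\end{gather*}
By definition, $P\big(d(q)v(\mu),2^{-q}d(q)v(\mu)\big)=t(q)v(\mu)$. Finally,
$f_\mu\le f_\lambda/\vep$ gives $\vep^2v(\mu)\le v(\lambda)$. The second claim now
follows from the first.
\end{proof}

\begin{theorem}\label{thm:main}
There are $c,\vep_0>0$, depending only on $p$, $K$ and $q_0$, with the following
property. Let $\vep\le\vep_0$, and suppose that every $\lambda\in\Lambda$
satisfies \eqref{eq:H}, with an exponent $q\in[q_0,2]$ that may depend on
$\lambda$. Put $m=\min_{\lambda\in\Lambda}m(\lambda)$. Then, for every
$x^*\in\mathbb R^n$, with probability at least
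$1-c\,(\#\Lambda)\,\vep^{-3}m^{-\theta}$,
\begin{equation}\label{eq:main}
|x_{\widehat\lambda}-x^*|^2\le\big(1+c\,\vep^{q_0}\log^2(1/\vep)\big)
\min_{\lambda\in I}|x_\lambda-x^*|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The matrix of the form $\zeta\mapsto|z_\lambda|^2$ has trace $v(\lambda)$ and norm
$v(\lambda)/m(\lambda)$. Hence, for $\lambda\in\Lambda$, a bounded function $g$
and a deterministic vector $u$, Lemma \ref{lem:quad} and the definition of $m$
give
\begin{equation}\label{eq:fl}
\begin{aligned}
\E\big|\langle z_\lambda,gz_\lambda\rangle-\E\langle z_\lambda,gz_\lambda\rangle\big|
&\le c\,m^{-\theta}\|g\|_\infty\,v(\lambda),\\
\E|\langle u,z_\lambda\rangle|&\le m^{-\theta}\,|u|\,v(\lambda)^{1/2}.
\end{aligned}
\end{equation}
Call a random variable attached to $\lambda\in\Lambda$ \emph{negligible} if its
absolute value has mean at most $c\vep^{-2}m^{-\theta}\cR(\lambda)$. Let
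$\lambda_o$ minimize the deterministic function $\cR$ on $\Lambda$. We shall show
that $U$ is close to $\cR$, up to a term independent of $\lambda$. Fix
$\lambda\in\Lambda$ and $\mu=\vep\lambda$. For $s\ge\mu$ we have $z_s=gz_\lambda$
with $0\le g\le1/\vep$.

\emph{Step 1: the correction term.} Put $u=(r_{2\mu}-r_\mu)x^*$, so that
$|u|^2\le B(\lambda)$. Then
\[
D_1-d_1=|u|^2+2\langle u,z_\mu-z_{2\mu}\rangle+\big(|z_\mu-z_{2\mu}|^2-d_1\big),
\]
and the last two terms are negligible by \eqref{eq:fl}. The same argument applies
to $D_2-d_2$, because $4\mu\le\lambda$. Lemma \ref{lem:P} therefore gives
\begin{equation}\label{eq:s1}
|P(D_1,D_2)-\tau|\le c\eta\,\cR(\lambda)+\text{a negligible term}.
\end{equation}

\emph{Step 2: the quadratic part.} Let
$w_\lambda=2f_\lambda(2f_\mu-f_{2\mu})-f_\lambda^2$. By \eqref{eq:spec},
\begin{equation}\label{eq:s2}
\begin{aligned}
|x_\lambda|^2-2\langle x_\lambda,2x_\mu-x_{2\mu}\rangle
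={}&-\langle x^*,w_\lambda x^*\rangle-2\langle w_\lambda x^*,z\rangle\\
&+\big(|z_\lambda|^2-2\langle z_\lambda,2z_\mu-z_{2\mu}\rangle\big).
\end{aligned}
\end{equation}
The last bracket equals $v(\lambda)-2\tau$ plus a negligible term. Since
$2f_\mu-f_{2\mu}=1-r_\mu r_{2\mu}$, we have
$1-w_\lambda=r_\lambda^2+2f_\lambda r_\mu r_{2\mu}$, and
\[
0\le\frac{2f_\lambda r_\mu r_{2\mu}}{r_\lambda^2}
=4\vep^2\,\frac{\rho}{\rho+2\mu}\cdot\frac{\rho+\lambda}{\rho+\mu}\le4\vep .
\]
Consequently, for every $x^*$,
\begin{equation}\label{eq:bias}
B(\lambda)\le|x^*|^2-\langle x^*,w_\lambda x^*\rangle\le(1+4\vep)B(\lambda).
\end{equation}

\emph{Step 3: the mixed term.} The term $\langle w_\lambda x^*,z\rangle$ need not
be small, but its increments are. The formulas of Step 2 show that
$0\le w_\lambda\le2f_\lambda$ and $0\le1-w_\lambda\le2r_\lambda$. Let
$\lambda'\le\lambda''$ be the numbers $\lambda,\lambda_o$ in increasing order.
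Since $f_{\lambda'}+r_{\lambda''}\ge1$,
\[
|w_\lambda-w_{\lambda_o}|\le2\min(f_{\lambda'},r_{\lambda''})
\le4f_{\lambda'}r_{\lambda''}.
\]
Thus $\langle(w_\lambda-w_{\lambda_o})x^*,z\rangle=\langle u,z_{\lambda'}\rangle$
for a deterministic $u$ with $|u|^2\le16B(\lambda'')$. Moreover,
\[
B(\lambda'')\,v(\lambda')\le\cR(\lambda)\cR(\lambda_o)\le\cR(\lambda)^2 .
\]
By \eqref{eq:fl}, this increment is negligible.

\emph{Step 4: conclusion.} The terms $|z_\lambda|^2-v(\lambda)$ and
$\langle r_\lambda x^*,z_\lambda\rangle$ are negligible as well. We have met a
bounded number of negligible terms for each grid point. By Markov's inequality,
with the stated probability each of them is at most $\vep\cR(\lambda)$ in absolute
value, simultaneously for all $\lambda\in\Lambda$.

Put $Z=|x^*|^2+2\langle w_{\lambda_o}x^*,z\rangle$, which does not depend on
$\lambda$. On this event, \eqref{eq:s1}--\eqref{eq:bias}, Step 3 and $\vep\le\eta$
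give
\[
|U(\lambda)+Z-\cR(\lambda)|\le c\eta\,\cR(\lambda),\qquad
\big|\,|x_\lambda-x^*|^2-\cR(\lambda)\big|\le3\vep\,\cR(\lambda)
\]
for all $\lambda\in\Lambda$. For small $\vep_0$, the inequality
$U(\widehat\lambda)\le U(\lambda_o)$ now implies
$|x_{\widehat\lambda}-x^*|^2\le(1+c\eta)\cR(\lambda_o)$.

Finally, let $s\in I$ and choose $\lambda\in\Lambda$ with
$\lambda\le s\le(1+\vep)\lambda$. Then
$0\le f_\lambda-f_s\le\vep f_\lambda r_\lambda$, so
\[
|x_s-x_\lambda|\le\vep\big(B(\lambda)^{1/2}+|z_\lambda|\big)
\le c\vep\,\cR(\lambda)^{1/2}.
\]
Hence $|x_s-x^*|^2\ge(1-c\vep)\cR(\lambda)\ge(1-c\vep)\cR(\lambda_o)$, and
\eqref{eq:main} follows.
\end{proof}

We return to the setting of the introduction. Since $\alpha>1$, Assumption
\ref{as:2} implies
\[
\delta_n:=\sup\Big\{\Big|\frac{\lambda^\gamma\,\E\|z_\lambda\|_W^2}{C_*^2\sigma^2}-1\Big|:
\frac1{n\log n}\le\lambda\le n^{-1/5}\Big\}\longrightarrow0 .
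\]

\begin{cor}\label{cor:exact}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $\|S\|\le K\sigma$. Run
Algorithm \ref{algo} in the $W$-norm with $q_0=1$, $I=[n^{-1},n^{-1/5}]$, and any
$\vep=\vep_n\to0$ such that $\vep_n\ge\max(2\delta_n^{1/2},1/\log n)$ for large
$n$. Then, for every sequence $x^*$ with $R^2\asymp n\sigma^2$,
\[
\frac{\|x_{\widehat\lambda}-x^*\|_W}{\inf_{\lambda>0}\|x_\lambda-x^*\|_W}\to1
\qquad\text{in probability}.
\]
If Assumption \ref{as:3} also holds, then
$\|x_{\widehat\lambda}-x^*\|_W=o_\PP(R)$.
\end{cor}

\begin{proof}
For large $n$, the left side of \eqref{eq:H} with $q=\gamma$ is at most
$4\delta_n\le\vep^2$. On $I$ we have
$m(\lambda)\ge4\lambda v(\lambda)/(K\sigma)^2\ge cn^{1/(5\alpha)}$, and
$\#\Lambda=O(\log^2n)$. Theorem \ref{thm:main} therefore proves the claim with
the infimum restricted to $I$.

For $\lambda\le\lambda_-$ the error is at least $\|z_{\lambda_-}\|_W-R$, while at
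$\lambda_-$ it is at most $\|z_{\lambda_-}\|_W+R$. Here
$R=o_\PP(\|z_{\lambda_-}\|_W)$, by \eqref{eq:fl} and
$v(\lambda_-)\asymp\sigma^2n^\gamma$. For $\lambda\ge\lambda_+$ the error is at
least $B(\lambda_+)^{1/2}-\|z_{\lambda_+}\|_W$, while at $\lambda_+$ it is at most
the sum of these two terms. Here
\[
B(\lambda_+)\ge\frac{\lambda_+^2R^2}{(c_0+1)^2}\ge c\sigma^2n^{3/5},\qquad
v(\lambda_+)=O(\sigma^2n^{2/5}).
\]
Thus leaving $I$ can reduce the error only by a factor $1-o_\PP(1)$. For the last
claim, compare with $\lambda=n^{-1/2}$, where $B$ and $v$ are both $o(R^2)$.
\end{proof}

\begin{rem}
Whenever $\delta_n$ decays like a power of $n$, the choice $\vep=1/\log n$ is
admissible, and the rule then contains no problem-dependent quantity. It inherits
every rate in probability that Tikhonov regularization attains with any choice of
$\lambda$. Theorem \ref{thm:main} is informative only when $m$ is large, so it
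does not address geometrically decaying spectra. We have not optimized the
constants, and we make no claim about performance at small $n$.
\end{rem}

\section{A lower bound for noisy data with irregular variances}\label{sec:lower}

The next result shows that Assumption \ref{as:2} cannot be replaced by
$\E\|z_\lambda\|_W^2\asymp\sigma^2\lambda^{-\gamma}$, even if the rule knows $A$
completely.

\begin{theorem}\label{thm:lower}
Let $W=I$ and $A=\operatorname{diag}(k^{-\alpha/2})_{k\le n}$ with $\alpha>1$.
There is $c>0$ with the following property. For large $n$ and every measurable
rule $\widehat\lambda(b)\in[0,\infty]$, there are $x^*$ with $\|x^*\|^2\asymp n$
and independent centered Gaussian errors with variances in $\{1,2\}$ such that
\[
\PP\Big(\|x_{\widehat\lambda}-x^*\|^2\ge(1+c)\inf_{\lambda>0}\|x_\lambda-x^*\|^2\Big)
\ge\frac13 .
\]
\end{theorem}

\begin{proof}
Let $M=\lfloor n^{1/(\alpha+1)}\rfloor$. We define two models, $j=1,2$, in which
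all coordinates of $x^*$ and $e$ are independent. For $k\le M$, let
$(Ax^*)_k\sim N(0,3-j)$ and $e_k\sim N(0,j)$. For $k>M$, let $x_k^*=0$ and
$e_k\sim N(0,1)$. The law of $b$ is the same in both models, and $\|x^*\|^2/n$
converges in probability to a positive constant.

Put $\lambda=sM^{-\alpha}$ and
\[
\beta(s)=\int_0^1\frac{s^2t^{3\alpha}\,dt}{(1+st^\alpha)^2},\quad
\nu_0(s)=\int_0^1\frac{t^\alpha\,dt}{(1+st^\alpha)^2},\quad
\nu_1(s)=\int_1^\infty\frac{t^\alpha\,dt}{(1+st^\alpha)^2}.
\]
Note that $\nu_0+\nu_1$ is a constant multiple of $s^{-\gamma}$. For fixed $s$,
Riemann sums and Chebyshev's inequality give, in probability,
\[
\frac{\|x_\lambda-x^*\|^2}{M^{\alpha+1}}\to\Phi_j(s):=(3-j)\beta+j\nu_0+\nu_1,
\qquad
\frac{\|x_\lambda\|^2}{M^{\alpha+1}}\to3\nu_0+\nu_1 .
\]
The second limit tends to $\infty$ as $s\to0$ and to $0$ as $s\to\infty$. Also,
$\|x_\lambda\|$ is monotone, and
$\|x_\lambda-x_{\lambda'}\|\le(\lambda'/\lambda-1)\|x_\lambda\|$ for
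$\lambda'\ge\lambda$. Hence the first convergence is uniform on $[s_0,\infty]$ for
each $s_0>0$. Moreover, for small $s_0$ the scaled error on $[0,s_0]$ exceeds any
prescribed constant with probability tending to one.

We have $\Phi_j(0)=\infty$. For large $s$, $\beta(\infty)-\beta(s)\ge c/s$, and
so $\Phi_j(s)<\Phi_j(\infty)$ because $\gamma>1$. Thus all minimizers of $\Phi_j$
are interior. Since $\Phi_1'-\Phi_2'=\beta'-\nu_0'>0$, the two functions have no
common minimizer. By compactness, there is $c>0$ such that the two sets
$\{s:\Phi_j(s)\ge(1+2c)\min\Phi_j\}$ cover $[0,\infty]$.

For some $j$, the variable $M^\alpha\widehat\lambda$ lies in the $j$th set with
probability at least $1/2$. In model $j$, the event in the theorem then has
probability at least $1/2-o(1)$, uniformly in the rule. Conditioning on $x^*$
completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We first reduce Assumption \ref{as:2} to asymptotics of the eigenvalues and of
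the noise coefficients.

\begin{lemma}\label{lem:weyl}
Let Assumption \ref{as:1} hold, with $\|S\|\le K\sigma$. Suppose that
$k^\alpha\rho_k\to c_1>0$ and $\E\xi_k^2/\sigma^2\to\varkappa>0$ whenever
$k\to\infty$ and $k/n\to0$. Then Assumption \ref{as:2} holds with
\[
C_*^2=\frac{\pi\varkappa\,c_1^{1/\alpha}}{\alpha^2\sin(\pi/\alpha)} .
\]
If the errors in both limits are $O(1/k+k/n)$ for $k\le n/2$, then
$\delta_n=O(n^{-c})$.
\end{lemma}

\begin{proof}
Put $M=\lambda^{-1/\alpha}$ and $\varphi(y)=y/(1+y)^2\le\min(1,y)$. Then
\[
\frac{\lambda^\gamma\,\E\|z_\lambda\|_W^2}{\sigma^2}
=\frac1M\sum_{\rho_k>0}\frac{\E\xi_k^2}{\sigma^2}\,\varphi(\rho_k/\lambda).
\]
For $H>1$, the indices outside $[M/H,MH]$ contribute $O(H^{-1}+H^{1-\alpha})$.
Inside, replace $\rho_k$ by $c_1k^{-\alpha}$ and $\E\xi_k^2$ by
$\varkappa\sigma^2$. Since $|y\varphi'(y)|\le\varphi(y)$, the relative error is of
the order of the errors in the two limits. As $\varphi$ is bounded and unimodal,
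the resulting expression differs by $O(M^{-1}+H^{-1}+H^{1-\alpha})$ from
\[
\varkappa\int_0^\infty\varphi(c_1t^{-\alpha})\,dt
=\frac{\varkappa c_1^{1/\alpha}}{\alpha}\,
\Gamma\Big(1+\frac1\alpha\Big)\Gamma\Big(1-\frac1\alpha\Big)=C_*^2 .
\]
For the first claim, let $H\to\infty$ slowly. For the second, we have
$n^{1/(5\alpha)}\le M\le(n\log n)^{1/\alpha}$, and we take $H$ to be a small power
of $n$.
\end{proof}

\begin{example}[Green's function]
Consider Example 5.1 of \cite{LZ}, where $W=I$ and
\[
A_{ji}=\frac1n\,\kappa\Big(\frac jn,\frac{i-1/2}n\Big),\qquad
\kappa(t,s)=\min(t,s)-ts,\qquad 0\le j<n,\quad1\le i\le n.
\]
The row $j=0$ vanishes. Since $\kappa(j/n,\cdot)$ is linear between grid points,
the remaining rows form the product of the inverse of
$n^2\operatorname{tridiag}(-1,2,-1)$ and the averaging map
$u\mapsto((u_l+u_{l+1})/2)_{l=1}^{n-1}$. Hence, for $k<n$,
\[
\rho_k=\frac{\cos^2(\pi k/2n)}{(2n\sin(\pi k/2n))^4}\le(2k)^{-4},\qquad
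\rho_k=(\pi k)^{-4}\big(1+O(k^2/n^2)\big),
\]
and $\phi_k$, $\psi_k$ sample $\sqrt{2/n}\,\sin(\pi kt)$ at the points $j/n$ and
$(i-1/2)/n$, respectively.

Let $S$ be diagonal, with variances $\sigma_j^2$ sampled from a fixed function
that has bounded variation and is bounded away from zero. Summation by parts gives
\[
\E\xi_k^2=\frac1n\sum_j\sigma_j^2\big(1-\cos(2\pi jk/n)\big)
=\sigma^2\big(1+O(1/k)\big),\qquad k\le n/2 .
\]
Let $x^*$ sample a fixed nonzero continuous function. Each coefficient
$n^{-1/2}(x^*,\psi_k)$ converges to the corresponding sine coefficient, so
Parseval's identity gives Assumption \ref{as:3}.

Lemma \ref{lem:weyl} now yields $C_*^2=\sqrt2/16$, that is, $C_*\approx0.297$. With
$\alpha=4$ and $C=1$, the relative reconstruction error of \eqref{eq:iter} tends
to about $0.311$ for every such solution. Algorithm \ref{algo} with
$\vep=1/\log n$ is consistent and asymptotically exact. The smaller errors in
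Table 1 of \cite{LZ} do not conflict with this limit. The parameters listed there
scale like $\sigma^{4/3}n^{-2/3}$, which corresponds to $\alpha=2$ in
\eqref{eq:iter}.
\end{example}

\begin{example}[Periodic deblurring with correlated noise]
Let $W=I$, and let $A$ be the symmetric circulant matrix with eigenvalue
$(1+|j|)^{-\alpha/2}$ at frequency $j$, $-n/2<j\le n/2$. For a fixed integer
$l\ge1$, let
\[
e_i=\sigma l^{-1/2}(\zeta_i+\dots+\zeta_{i+l-1}),
\]
with indices modulo $n$. Then $\rho_k=(1+\lfloor k/2\rfloor)^{-\alpha}$ and
$\E\xi_k^2=l\sigma^2(1+O(k^2/n^2))$. Lemma \ref{lem:weyl} gives
\[
C_*^2=\frac{2\pi l}{\alpha^2\sin(\pi/\alpha)} .
\]
Under Assumption \ref{as:3}, every fixed $C$ therefore falls into case (iii) of
Theorem \ref{thm:threshold} once the correlation length $l$ is large enough.
Corollary \ref{cor:exact} applies with $\vep=1/\log n$ for every $l$ and every
$\alpha>1$, and the algorithm needs neither of them.
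\end{example}

\end{document}
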